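\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bn}[1]{\|#1\|_{\mathcal B}}

\title{A Tight Lower Bound for Riemannian Block Coordinate Descent\\ on the Projection Robust Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

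\begin{document}
\maketitle

\begin{abstract}
The Riemannian block coordinate descent (RBCD) method of Huang, Ma and Lai finds an $(\epsilon_1,\epsilon_2)$-stationary point of the projection robust Wasserstein problem in $O(\log(n)(\epsilon_2^{-3}+\epsilon_1^{-2}\epsilon_2^{-1}))$ iterations, where $\epsilon_1\ge\epsilon_2$. We show that this bound is tight up to a constant factor, including the logarithm. It is attained by point clouds in every fixed dimension $d\ge7$, for every projection dimension $k<d$, from an open set of starting points that does not depend on the accuracy. The same holds for the adaptive variant RABCD. Moreover, $\Omega(\epsilon^{-3})$ iterations remain necessary if the regularized transport problems are solved exactly and the regularization is decreased from a small constant by an arbitrary rule, provided that the step sizes are at most a constant multiple of the regularization. No constant choice of the two parameters improves the exponent either. The proof shows that every sufficiently smooth function is, locally and approximately, a projected transport cost, and applies this to a function whose gradient path follows a Whitney arc.
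\end{abstract}

\section{Introduction}

Empirical Wasserstein distances converge slowly in high dimension. One remedy, proposed by Paty and Cuturi \cite{PC} and by Niles-Weed and Rigollet \cite{NR}, is to compare two measures on the $k$-dimensional subspace where they differ most. For the uniform measures on $x_1,\dots,x_n\in\R^d$ and $y_1,\dots,y_n\in\R^d$, the resulting projection robust Wasserstein (PRW) problem is
\begin{equation}\label{PRW}
\max_{U\in\M}\ \min_{\pi\in\Pi}\ f(\pi,U):=\sum_{i,j}\pi_{ij}\,|U^\top(x_i-y_j)|^2 .
\end{equation}
Here $\M=\{U\in\R^{d\times k}:U^\top U=I\}$, the set $\Pi$ consists of the nonnegative $n\times n$ matrices whose row and column sums are $1/n$, and $|\cdot|$ is the Euclidean norm. We write $\|C\|_\infty=\max_{i,j}|x_i-y_j|^2$.

Problem \eqref{PRW} is nonconvex, and algorithms for it aim at stationary points. Lin et al.\ \cite{Lin} added an entropy term of weight $\eta$ and ran Riemannian gradient ascent, with a Sinkhorn solve at each step (RGAS). Huang, Ma and Lai \cite{HML} showed that one Sinkhorn sweep per step suffices. For $\epsilon_1\ge\epsilon_2$, their methods RBCD and RABCD return an $(\epsilon_1,\epsilon_2)$-stationary point within
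\begin{equation}\label{upper}
O\big(\log(n)\,(\epsilon_2^{-3}+\epsilon_1^{-2}\epsilon_2^{-1})\big)
\end{equation}
iterations \cite[Theorems 4.12 and 5.1]{HML}. They observed that performance is sensitive to $\eta$ and to the step size, and left better tuning as future work. Jiang and Liu \cite{JL} later allowed Barzilai--Borwein steps and a variable number of sweeps. Their method is faster in practice, and their guarantee has the same powers of $\epsilon_1$ and $\epsilon_2$. It is natural to ask whether these powers come from the analysis, from the tuning, or from the method itself.

We know of no earlier iteration lower bound for an algorithm on instances of \eqref{PRW}. The closest results concern general function classes. For smooth minimization, $\epsilon^{-2}$ is the right order for gradient descent \cite{CGT}, for all first-order methods in high dimension \cite{CDHS}, and, by very recent work, on $\R^d$ for large enough fixed $d$ \cite{OPW,ZLS}. For smooth nonconvex-concave minimax problems, Pan, Zheng and Li \cite{PZL} obtained the optimal orders $\epsilon^{-3}$ for stationarity of the value function and $\epsilon^{-5/2}$ for primal-dual stationarity; see also \cite{WGY}. The hard functions in these works are not transport costs, and their dimension or the extent of their domain grows with $1/\epsilon$. In \eqref{PRW} the manifold is compact, and the only freedom is to place points in a bounded set.

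\paragraph{Our contributions.} We fix $d\ge7$ and $1\le k<d$, and normalize $\|C\|_\infty=1$.
\begin{enumerate}
\item We prove that the worst-case iteration complexity of RBCD and RABCD is $\Theta(\log(n)\epsilon_2^{-3})$ for all $\epsilon_1\ge\epsilon_2$ and all even $n\ge\epsilon_2^{-2}$ (Theorems \ref{thm:rbcd} and \ref{thm:rabcd}). This matches \eqref{upper}. A different stopping rule would not help, because none of the earlier candidate outputs is stationary.
\item We construct one instance on which every entropic gradient ascent with step sizes $O(\eta_t)$ needs $\Omega(\epsilon^{-3})$ iterations, however $\eta_t$ is decreased from a small constant (Theorem \ref{thm:main}). The parameters may be chosen with full knowledge of the instance.
\item We prove that, with the polar or QR retraction, no constant regularization and step size improve the exponent $3$ of RBCD (Theorem \ref{thm:tuning}).
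\item We prove a realization result (Lemma \ref{lem:real}), which turns a sufficiently smooth function of $d-1$ variables into a PRW instance, for all $k$ at once.
\end{enumerate}
Two classical ideas enter the construction. The recursive curve in Section \ref{sec:path} is modeled on Whitney's function that is nonconstant on an arc of critical points \cite{Wh}. The passage from Fourier integrals to superpositions of ridge functions is due to Barron \cite{Ba} and, for hinge functions, to Breiman \cite{Br}.

\paragraph{Organization.} Section \ref{sec:pre} defines the algorithms. Section \ref{sec:inst} constructs the instance, and Section \ref{sec:an} proves the main lower bounds. Section \ref{sec:var} treats RABCD and other parameter choices. Section \ref{sec:con} discusses the limits of the results.

\section{Preliminaries on Entropic Gradient Methods}\label{sec:pre}

We give $\M$ the metric induced by the Frobenius inner product. With $V_\pi=\sum_{ij}\pi_{ij}(x_i-y_j)(x_i-y_j)^\top$, the Riemannian gradient of $f$ in $U$ and the optimality gap in $\pi$ are
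\[
G(\pi,U)=2(I-UU^\top)V_\pi U,\qquad \gap(\pi,U)=f(\pi,U)-\min_{\pi'\in\Pi}f(\pi',U).
\]
We fix a retraction and constants $L_1,L_2$ such that, for all tangent vectors $X$,
\[
\|\Retr_U(X)-U\|_F\le L_1\|X\|_F,\qquad \|\Retr_U(X)-U-X\|_F\le L_2\|X\|_F^2 .
\]

\begin{definition}[\cite{HML}]
A pair $(\pi,U)\in\Pi\times\M$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|G(\pi,U)\|_F\le\epsilon_1$ and $\gap(\pi,U)\le\epsilon_2$.
\end{definition}

The notion in \cite{Lin} uses instead the Riemannian subdifferential of $\min_\pi f(\pi,\cdot)$. By Danskin's theorem this is the set $\partial f(U)=\{G(\pi,U):\pi\in\Pi,\ \gap(\pi,U)=0\}$.

For $\eta\ge0$, call $\pi$ an \emph{$\eta$-optimal plan} at $U$ if it minimizes $f(\pi,U)+\eta\sum_{ij}\pi_{ij}\log\pi_{ij}$ over $\Pi$. For $\eta>0$ this plan is unique, and we denote it by $\pi_\eta(U)$. It is the only member of $\Pi$ of the form
\[
\zeta(u,v,U)_{ij}=\exp\big(u_i+v_j-|U^\top(x_i-y_j)|^2/\eta\big);
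\]
see \cite{Cu}.

We start RBCD from $u^0=v^0=0$. Iteration $t$ chooses $u^{t+1}$ so that the rows of $\bar\pi^t=\zeta(u^{t+1},v^t,U^t)$ sum to $1/n$, and then $v^{t+1}$ so that the columns of $\pi^t=\zeta(u^{t+1},v^{t+1},U^t)$ sum to $1/n$. It sets $U^{t+1}=\Retr_{U^t}(h\,G(\pi^t,U^t))$. The step size $h$ is $\tau/\eta$ in the notation of \cite{HML}, and the prescribed values are
\begin{equation}\label{param}
\eta=\frac{\epsilon_2}{4\log n+2},\qquad h=\frac{\eta}{(4L_2+2L_1^2)\|C\|_\infty\eta+4L_1^2\|C\|_\infty^2}.
\end{equation}
The candidate output is $(\hat\pi^t,U^t)$, where $\hat\pi^t$ is obtained from $\bar\pi^t$ by the rounding of \cite{AWR}. This scales down the overfull rows, then the overfull columns, and adds the rank-one matrix whose marginals are the remaining deficits. The candidate is returned when
\begin{equation}\label{stop}
\|G(\pi^t,U^t)\|_F\le\frac{\epsilon_1}{4}\qquad\text{and}\qquad \sum_j\Big|\sum_i\bar\pi^t_{ij}-\frac1n\Big|\le\frac{\epsilon_2}{8\|C\|_\infty}.
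\end{equation}

The regularized objective has an $O(1/\eta)$-Lipschitz gradient \cite{Lin}, so the standard step sizes are $O(\eta)$. This motivates the following class of methods.

\begin{definition}\label{def:ascent}
An $(A,\epsilon)$-entropic ascent is a sequence $U^{t+1}=\Retr_{U^t}(h_tG^t)$, with $G^t$ tangent at $U^t$, such that
\[
0<\eta_{t+1}\le\eta_t,\qquad 0\le h_t\le A\eta_t,\qquad \|G^t-G(\pi_{\eta_t}(U^t),U^t)\|_F\le\epsilon .
\]
\end{definition}

Multiplying all points by $5$, the parameters $\eta,\epsilon,\epsilon_1,\epsilon_2$ by $25$, and the step sizes by $1/25$ changes neither the iterates nor their stationarity. We state the theorems for $\|C\|_\infty=1$, and carry out the main construction with $\|C\|_\infty=25$.

Finally, for a real function $F(z)=\int\hat F(\nu)e^{i\ip{\nu}{z}}d\nu$ we use the norm
\[
\bn{F}=\int(1+|\nu|)^{9/4}\,|\hat F(\nu)|\,d\nu .
\]
It bounds $F$ and its first two derivatives.

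\section{A Hard Instance of the PRW Problem}\label{sec:inst}

\subsection{A Function with a Long Gradient Path}\label{sec:path}

We first build a function on a small ball with a stable gradient path of slope $\lambda$ and length of order $1/\lambda$. The essential point is that its norm stays bounded as $\lambda\to0$. Let $B(r)$ denote the closed ball of radius $r$ about the origin.

\begin{lemma}[Long path]\label{lem:path}
Let $D\ge5$ and $r_0>0$. There are $c_0,K_0>0$ such that, for every $\lambda\in(0,c_0]$, there are $\psi\in C_c^\infty(\R^D)$ and a set $\TT$ with $B(c_0)\subset\TT\subset B(r_0)$ that satisfy the following.
\begin{enumerate}
\item[(a)] $\bn{\psi}\le K_0$.
\item[(b)] $\lambda/2\le|\nabla\psi|\le3\lambda$ on $\TT$.
\item[(c)] Let $|z_0|\le c_0$ and $z_{t+1}=z_t+h_t(\nabla\psi(z_t)+E_t)$, where $0\le h_t\le c_0$ and $|E_t|\le\lambda/10$. If $\sum_{t<T}h_t\le c_0\lambda^{-2}$, then $z_T\in\TT$.
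\end{enumerate}
\end{lemma}

\begin{proof}
We construct $\TT\subset B(3)$ with the starting ball centered at $-2e_1$. The lemma then follows by passing to $\kappa\psi(z/\kappa-2e_1)$ with $\kappa=r_0/5$. Write $B=B(1)$, and write points as $z=(z^{(1)},z')\in\R\times\R^{D-1}$.

\emph{Step 1: the curve.} Since $D\ge5$, for small $\rho$ the interior of $B$ contains $N>\rho^{-9/2}$ disjoint closed balls $B_i=S_i(B)$, where $S_i(z)=o_i+\rho z$. Fix such balls. Let $\Gamma_0=\R e_1$. Choose a smooth embedded curve $\Gamma_1$ that agrees with $\Gamma_0$ outside a compact subset of the interior of $B$, visits $B_1,\dots,B_N$ in order, and agrees with $S_i(\Gamma_0)$ near $B_i$, including orientation. It exists because the complement of the small balls is connected, and arcs in dimension at least three can be made embedded and disjoint by perturbation. Its length in $B$ is $2+\ell$ for some $\ell>0$.

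Near $\Gamma_1$, let $r$ be the distance to $\Gamma_1$ and let $a$ be the arclength parameter of the nearest point. We normalize $a=z^{(1)}$ before $B$, so that $a=z^{(1)}+\ell$ after $B$. Take a smooth function $\bar\omega(a)\in[\rho,1]$ that equals $1$ near the part of $\Gamma_1$ outside the interior of $B$, and $\rho$ near each $\Gamma_1\cap B_i$. Put $\omega=\omega_0\bar\omega(a)$, and define the tubes
\[
T_0=\{|z'|\le\omega_0\},\qquad T_1=\{r\le\omega\}.
\]
For small $\omega_0$, the tube $T_1$ agrees with $T_0$ near $\partial B$ and outside $B$, and with $S_i(T_0)$ near $B_i$. Moreover, on $T_1$,
\begin{equation}\label{tube}
\big||\nabla a|-1\big|\le0.01,\qquad |\nabla\omega|\le0.01,\qquad \|\nabla^2a\|\le1/\omega,\qquad\|\nabla^2r\|\le1/r .
\end{equation}
Off the curve, $\nabla r$ is a unit vector orthogonal to $\nabla a$ and $\nabla\omega$.

A \emph{cell of level $j$} is a ball $S(B)$ with $S=S_{i_1}\circ\dots\circ S_{i_j}$. We obtain $\Gamma_{j+1}$ and $T_{j+1}$ by replacing the parts of $\Gamma_j$ and $T_j$ in each such cell by $S(\Gamma_1\cap B)$ and $S(T_1\cap B)$. The functions $a,r,\omega$ on $T_j$ are locally rescaled copies of those on $T_1$ or $T_0$, up to a constant added to $a$. They therefore satisfy \eqref{tube}, which is scale invariant.

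Let $j_*$ be the largest integer with $\lambda(N\rho)^{j_*}\le1$. We have $j_*\ge1$ if $c_0$ is small. The length of $\Gamma_{j_*}$ in $B$ is
\begin{equation}\label{length}
2+\ell\sum_{j<j_*}(N\rho)^j\ \ge\ \ell(N\rho)^{-2}\lambda^{-1}.
\end{equation}
Let $\TT$ be the part of $T_{j_*}$ where $-5/2\le a\le a(e_1)$.

\emph{Step 2: the function.} Let $W_0$ be a smooth function of $z^{(1)}$ that equals $0$ for $z^{(1)}\le-1/2$ and $1$ for $z^{(1)}\ge1/2$. Let $R_0=z^{(1)}-|z'|^2/\omega_0$. Removing the balls $B_i$ from $T_1\cap B$ leaves $N+1$ connecting tubes, which we number $0,\dots,N$. Prescribe $W_1$ and $R_1$ as follows:
\[
\begin{array}{l|c|c}
 & W_1 & R_1\\ \hline
\text{outside }B & W_0 & R_0\\
\text{on connecting tube }i & i/N & a-r^2/\omega-\ell W_1\\
\text{on }B_i & (i-1+W_0\circ S_i^{-1})/N & a(o_i)+\rho R_0\circ S_i^{-1}-\ell W_1
\end{array}
\]
The formulas agree in a neighborhood of every junction, so $W_1$ and $R_1$ extend smoothly to $\R^D$. The differences $W_1-W_0$ and $R_1-R_0$ are supported in $B$ and do not depend on $\lambda$.

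Put $\Delta_j=\lambda\ell\sum_{i=j}^{j_*-1}N^{i-j}\rho^i$. Then $\Delta_{j_*}=0$ and $N\Delta_{j+1}=\Delta_j-\lambda\ell\rho^j$. Let $\psi_0$ be $\lambda R_0+\Delta_0W_0$ times a fixed cutoff that equals $1$ near $B(3)$. Summing over the cells of level $j$, define
\[
\psi_{j+1}=\psi_j+\sum_S\big[\lambda\rho^j(R_1-R_0)+\Delta_j(W_1-W_0)\big]\circ S^{-1},\qquad \psi=\psi_{j_*}.
\]
The last row of the table and the recursion for $\Delta_j$ show by induction that, for each cell of level $j$,
\[
\psi_j\circ S=\text{const}+\lambda\rho^jR_0+\Delta_jW_0\quad\text{on }B.
\]
Since $W_1$ is constant on the connecting tubes and $\Delta_{j_*}=0$, the function $\psi-\lambda(a-r^2/\omega)$ is constant on each piece of $T_{j_*}\cap B(3)$. Hence on that set
\begin{equation}\label{gradpsi}
\nabla\psi=\lambda\big(\nabla a+(r/\omega)^2\nabla\omega-2(r/\omega)\nabla r\big).
\end{equation}
By \eqref{tube}, $0.98\lambda\le|\nabla\psi|\le2.3\lambda$ there. This proves (b).

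\emph{Step 3: the norm.} For $j\le j_*$, both $\lambda\rho^j$ and $\Delta_j$ are $O(N^{-j})$. Thus $\chi_j(z)=(\psi_{j+1}-\psi_j)(\rho^jz)$ is a sum of $N^j$ functions supported on disjoint unit balls, whose derivatives of any fixed order are $O(N^{-j})$. Fix an integer $l>D/2+9/4$. By Cauchy--Schwarz and the disjointness of the supports,
\[
\bn{\chi_j}=O(\|\chi_j\|_{H^l})=O(N^{-j/2}).
\]
Undoing the dilation gives
\[
\bn{\psi_{j+1}-\psi_j}\le\rho^{-9j/4}\bn{\chi_j}=O\big((N\rho^{9/2})^{-j/2}\big).
\]
This is summable, and $\bn{\psi_0}=O(1)$, so (a) follows.

\emph{Step 4: stability.} We show that each step preserves $r\le\frac34\omega$ and increases $a$ by an amount in $[0,4\lambda h_t]$. Then \eqref{length} gives (c) for small $c_0$.

Let $X=\nabla\psi(z_t)+E_t$, so $|X|\le3\lambda$. Since $N\rho^2>1$, we have $\lambda\le\rho^{j_*}$. For $c_0\le\omega_0/3000$, the step is therefore at most $10^{-3}$ times the smallest width $\omega_0\rho^{j_*}$. In particular the segment from $z_t$ to $z_{t+1}$ stays in the tube. If $r\le0.6\,\omega$ at $z_t$, then $r\le\frac34\omega$ at $z_{t+1}$. Otherwise $\nabla r$ varies by at most $0.002$ along the segment. By \eqref{gradpsi}, the derivative of $r-\frac34\omega$ in the direction $X$ is then at most
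\[
-1.2\lambda+0.1\lambda+(0.002+0.01)\cdot3\lambda<0
\]
on the whole segment. In both cases $\nabla a$ varies by at most $0.001$, so $\ip{\nabla a}{X}\in[0,4\lambda]$ on the segment.
\end{proof}

\subsection{Realizing a Function by Point Clouds}

Let $e=e_d$. For $U\in\M$ define
\[
P=UU^\top,\qquad q=Pe,\qquad m=\ip{q}{e}=|q|^2,\qquad \xi=q/m-e\in e^\perp=\R^{d-1}.
\]
Then $q=m(e+\xi)$ and $m=1/(1+|\xi|^2)$. We work on $\Omega=\{U:m>1/5\}$, where $|\xi|<2$. Write
\[
\xi=(1+s,z),\qquad s\in\R,\quad z\in\R^{d-2}.
\]
Let $\J=\J(U)$ be the differential of $\xi$ on the tangent space at $U$. The Riemannian gradient of $\Phi(\xi(U))$ is then $\J^*\nabla\Phi$.

A \emph{two-pole instance} has $n/2$ of the points $x_i$ at $e$ and the others at $-e$, and satisfies $y_{j+n/2}=-y_j$. For $\pi\in\Pi$, define $\sigma_j\in[-1,1]$ by the condition that a fraction $(1+\sigma_j)/2$ of the mass of $y_j$ is matched to $e$. Expanding the squares gives
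\begin{equation}\label{fsigma}
f(\pi,U)=\frac1n\sum_j\Big[\Tr\big(P(y_jy_j^\top+ee^\top)\big)-2\sigma_j\ip{q}{y_j}\Big].
\end{equation}
The cost of matching $y$ to the nearer pole, and its smoothed version, are
\begin{align*}
\varphi_y&=\Tr\big(P(yy^\top+ee^\top)\big)-2|\ip qy|,\\
\varphi_y^\eta&=\Tr\big(P(yy^\top+ee^\top)\big)-\eta\log\big(2\cosh(2\ip qy/\eta)\big).
\end{align*}

\begin{lemma}\label{lem:pole}
On a two-pole instance, $\min_\pi f(\pi,U)=\frac1n\sum_j\varphi_{y_j}$ and
\begin{equation}\label{gapformula}
\gap(\pi,U)=\frac2n\sum_j\big(|\ip q{y_j}|-\sigma_j\ip q{y_j}\big).
\end{equation}
The plan $\pi_\eta(U)$ has $\sigma_j=\tanh(2\ip q{y_j}/\eta)$. The RBCD iterates satisfy $\pi^t=\pi_\eta(U^t)$ and $v_j^{t+1}=\varphi^\eta_{y_j}(U^t)/\eta+\mathrm{const}$, with a constant independent of $j$.
\end{lemma}

\begin{proof}
Match each $y_j$ to its nearer pole, splitting ties evenly. By symmetry this is feasible, so it is optimal, and the first two claims follow. If $v_j=v_{j+n/2}$ for all $j$, the row update produces a constant vector $u$. The column update then produces the stated $v$, which is again symmetric. The resulting matrix $\zeta$ has the correct column sums and equal row sums. It therefore lies in $\Pi$ and equals $\pi_\eta(U)$. Its entries give the formula for $\sigma_j$.
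\end{proof}

We use two kinds of special points. The \emph{ridge point} $y_*=e_1-e$ satisfies $\ip q{y_*}=ms$. The \emph{probes} are the points $e+w/4$ with
\[
w\in\VV=\{e_i\}\cup\{(e_i\pm e_j)/\sqrt2:i<j\}.
\]
The $d^2$ matrices $ww^\top$ span the symmetric matrices and sum to $dI$. On $\Omega$, every probe $y=e+w/4$ satisfies
\begin{equation}\label{probe}
\ip qy\ge m-\sqrt m/4>0.08,\qquad \varphi_y=w^\top Pw/16 .
\end{equation}

\begin{lemma}[Realization]\label{lem:real}
Let $F:\R^{d-1}\to\R$ satisfy $\bn F\le K$, and put $\Phi=mF$. For every $0<p\le p_0(d,K)$ and every even $n\ge4$, there is a two-pole instance with $\|C\|_\infty=25$ and the following properties. The implied constants depend only on $d$ and $K$.
\begin{enumerate}
\item[(a)] On $\Omega$, we have $\min_\pi f(\pi,U)=\frac{k}{64d}+p\,(\Phi-m|s|-a_0)+O(n^{-1/2})$ for a constant $a_0=O(1)$.
\item[(b)] If $U\in\Omega$, $0\le\eta\le1$ and $\pi$ is $\eta$-optimal at $U$, then
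\[
G(\pi,U)=p\,\J^*\big(\nabla\Phi-\sigma\nabla(ms)\big)+O(\eta^{5/4}+n^{-1/2}).
\]
Here $\sigma=\tanh(2ms/\eta)$ if $\eta>0$. If $\eta=0$, then $\sigma\in[-1,1]$, and $\sigma=\sign s$ unless $s=0$.
\item[(c)] Up to errors $O(n^{-1/2})$, a fraction $p/2$ of the $y_j$ equal $\pm y_*$, and for each probe $y$ a fraction at least $1/(5d^2)$ equal $\pm y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a positive ridge representation.} Put $\alpha(\nu)=\arg\hat F(\nu)$. Then $F(\xi)=\int|\hat F(\nu)|\cos(\ip\nu\xi+\alpha(\nu))\,d\nu$. Every $C^2$ function on $[-3,3]$ satisfies
\[
g(t)=\text{affine}+\frac12\int_{-3}^3g''(b)\,|t-b|\,db .
\]
Apply this to the concave function $g(t)=\cos(|\nu|t+\alpha)-|\nu|^2t^2/2$ at $t=\ip{\nu/|\nu|}{\xi}$, and integrate against $|\hat F|$. This expresses $F$ as $\xi^\top Q\xi$, with $Q=\frac12\int|\hat F|\nu\nu^\top d\nu$, plus an affine function, minus a positive superposition of functions $|\ip w\xi-b|$ with $|w|=1$.

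Let $a_0=\|Q\|$. Diagonalize $a_0I-Q\succeq0$, and use $t^2=\int_{-3}^3|t-b|\,db-9$ in each eigendirection. For $|\xi|\le3$ we obtain
\begin{equation}\label{ridge}
F(\xi)=a_0(1+|\xi|^2)+\text{affine}-\int|\ip w\xi-b|\,d\Lambda(w,b).
\end{equation}
All coefficients are $O(1)$. The nonnegative measure $\Lambda$ is a superposition of measures in which $w$ is fixed and $b$ has a density on $[-3,3]$. These densities are constants or $\frac12|\hat F(\nu)||\nu|^2(1+\cos(|\nu|b+\alpha))$. By the definition of $\bn F$, the total of their $C^{1/4}$ norms is $O(1)$.

\emph{Step 2: a probability measure.} Identify $(w,b)$ with $y=w-be$, so that $m|\ip w\xi-b|=|\ip qy|$. Multiplying \eqref{ridge} by $m$ gives
\[
\Phi=a_0+\ip q{v_0}-\int|\ip qy|\,d\Lambda(y)
\]
for some $v_0\in\R^d$. With $\Lambda'=\Lambda+\delta_{y_*}$, this becomes
\[
\Phi-m|s|=a_0+\Tr(PS)+\frac12\int\varphi_y\,d\Lambda',\qquad S=\frac{v_0e^\top+ev_0^\top}2-\frac12\int(yy^\top+ee^\top)\,d\Lambda'.
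\]
Write $S=\sum_{w\in\VV}S_w\,ww^\top/16$ with $S_w=O(1)$, and set
\[
\mu=\frac p2\Lambda'+\sum_{w\in\VV}\Big(\frac1{4d^2}+pS_w\Big)\delta_{e+w/4}+a_1\delta_e,
\]
where $a_1$ makes the total mass one. For small $p$, this is a probability measure that gives each probe mass at least $1/(5d^2)$. Since $\varphi_e=0$, \eqref{probe} yields
\begin{equation}\label{population}
\int\varphi_y\,d\mu=\frac k{64d}+p\,(\Phi-m|s|-a_0)\qquad\text{on }\Omega.
\end{equation}

\emph{Step 3: smoothing.} Let $\mu_0=\mu-\frac p2\delta_{y_*}$. We claim that on $\Omega$,
\begin{equation}\label{smooth}
\int\big[\tanh(2\ip qy/\eta)-\sign\ip qy\big]\,y\,d\mu_0=O(\eta^{5/4}).
\end{equation}
The probes and $e$ contribute $O(\exp(-0.3/\eta))$. For a component of $\Lambda$ with direction $w$ and density $\varrho$, put $t=\ip w\xi\in(-2,2)$. The bracket is odd in $t-b$ and is bounded by $2\exp(-0.8|t-b|/\eta)$. On $[t-1,t+1]$ we may therefore subtract from $\varrho(b)(w-be)$ its value at $b=t$. The contribution of this component is thus $O(\eta^{5/4}\|\varrho\|_{C^{1/4}})$, which proves \eqref{smooth}.

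\emph{Step 4: sampling.} On a class of sets of VC dimension $V$, the empirical measure of $n'$ independent samples has expected uniform error $O(\sqrt{V/n'})$ \cite[Theorem 8.3.23]{Ve}. Draw $n/2-1$ points from $\mu$ and add the point $4e$. For some outcome, the empirical measure of these $n/2$ points is within $O(n^{-1/2})$ of $\mu$ on all singletons and all intersections of two open or closed half-spaces. Let the $y_j$ be these points and their negatives. Then (c) holds. Since $|y|\le\sqrt{10}$ on the support of $\mu$, we have $\|C\|_\infty=25$.

On a bounded set, the entries of $yy^\top$, $\sign\ip qy\,y$ and $\tanh(2\ip qy/\eta)\,y$ are integrals of indicators of such intersections against signed measures of bounded mass. These functions are also even in $y$. Their averages over the $y_j$ are therefore within $O(n^{-1/2})$ of their $\mu$-integrals, uniformly in $q$ and $\eta$. With \eqref{population}, this proves (a). With \eqref{smooth}, it gives
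\[
\frac1n\sum_j\sigma_jy_j=\frac p2\,\sigma y_*+\int\sign\ip qy\,y\,d\mu_0+O(\eta^{5/4}+n^{-1/2}).
\]
This also holds for $\eta=0$. Indeed $\mu_0(q^\perp)=0$, so the tied points other than $\pm y_*$ have total weight $O(n^{-1/2})$.

By \eqref{fsigma}, $G(\pi,U)$ is an affine function, with bounded coefficients, of $\frac1n\sum y_jy_j^\top$ and $\frac1n\sum\sigma_jy_j$. Up to the stated error, it is therefore the gradient, with $\sigma$ held fixed, of
\[
\int\varphi_y\,d\mu_0+\frac p2\Big[\Tr\big(P(y_*y_*^\top+ee^\top)\big)-2\sigma ms\Big].
\]
By \eqref{population}, this function equals $p(\Phi-\sigma ms)$ plus a constant. This proves (b).
\end{proof}

\subsection{The Instance}\label{sec:def}

We first compute the matrix $M=\J\J^*$, which converts gradients in $\xi$ into velocities of $\xi$. For $g\in e^\perp$, put $\tilde g=(g-\ip g\xi e)/m$. Then $\J^*g=(I-P)(\tilde ge^\top+e\tilde g^\top)U$. Since $\ip{\tilde g}q=0$,
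\[
\ip g{Mg}=m\,|(I-P)\tilde g|^2+(1-m)\,|P\tilde g|^2 .
\]
At $\xi=e_1$ we have $m=1/2$, so $M=\operatorname{diag}(4,2,\dots,2)$, whatever $k$ and $P$ are. Choose $r_0>0$ so small that
\begin{equation}\label{metric}
\|M-\operatorname{diag}(4,2,\dots,2)\|\le0.005,\qquad |2m-1|\le0.01\qquad\text{on }\Omega_0=\{U:|\xi-e_1|<2r_0\}.
\end{equation}
Split $M$ into blocks according to $(s,z)$. On $\Omega_0$ define
\[
b=M_{zs}/M_{ss},\qquad \tilde M=M_{zz}-bM_{sz},\qquad Z=z-bs .
\]
Then $|b|\le0.01$ and $\|\tilde M-2I\|\le0.01$. We use $Z$ in place of $z$ because a force in the $s$ direction does not move $Z$ to first order.

Take $\psi$, $\TT$, $c_0$ and $K_0$ from Lemma \ref{lem:path}, with $D=d-2\ge5$ and this $r_0$. Fix a smooth nonincreasing function $\beta_1$ that equals $2/3$ on $[0,1]$ and $1/3$ on $[4,\infty)$, with $\beta_1'\le-1/10$ on $[2,3]$. Put $\beta(z)=\beta_1(|z|/\delta)$. Our instance is the one given by Lemma \ref{lem:real} for
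\[
\Phi(\xi)=\psi(z)+m\beta(z)s .
\]
More precisely, $F$ is $(1+|\xi|^2)\psi(z)+\beta(z)s$ times a fixed cutoff that equals $1$ on $|\xi|\le2$. The weight $(1+|\nu|)^{9/4}$ is submultiplicative, so $\bn F$ has a bound that depends on $\delta$ but not on $\lambda$.

The term $m\beta(z)s$ acts as a gate. Together with the ridge point, it keeps $s\ge\eta/10$. It then pushes $z$ toward the origin with a force of order $s/\delta$. This force exceeds the slope $\lambda$ of the long path until $\eta$ has dropped below $\lambda$.

\section{Lower Bound Analysis}\label{sec:an}

Fix $A\ge1$. We choose positive constants in the order
\[
\delta,\qquad p,\qquad \bar\eta,\qquad c_1,
\]
each sufficiently small in terms of $d,k,L_1,L_2,A$ and its predecessors. In particular, $5\delta\le c_0$, $p\le1/(100A)$ and $\bar\eta\le\delta^2$. We then let $\epsilon$ be sufficiently small, put $\lambda=\epsilon/c_1$, and take any even $n\ge\epsilon^{-2}$. In this section, $O(\cdot)$ hides constants that depend only on $d,k,L_1,L_2$. The symbol $K'$ denotes constants that may also depend on $\delta$ and $p$, but not on $\bar\eta,c_1,\epsilon$ or $n$. Define
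\[
\N=\{U\in\Omega_0:0\le s\le3\bar\eta,\ Z\in\TT\},\qquad \UU=\{U\in\Omega_0:\bar\eta<s<2\bar\eta,\ |Z|<\delta\}.
\]
The set $\UU\subset\N$ is open and does not depend on $\epsilon$ or $n$. It is nonempty because every value of $\xi$ is attained when $k<d$: take one column parallel to $e+\xi$, and the others orthogonal to $e$ and $\xi$.

Let $U\in\N$, let $0\le\eta\le\bar\eta$, and let $\pi$ be $\eta$-optimal at $U$. Since $\bar\eta$ is chosen after $\delta$ and $p$, Lemma \ref{lem:real}(b) gives
\begin{equation}\label{G}
G(\pi,U)=p(\J^*g+E),\qquad \|E\|_F\le\eta+K'\epsilon,
\end{equation}
where $g=\nabla\psi+ms\nabla\beta+(\beta-\sigma)(me_1+s\nabla m)$. We have $|z-Z|\le s$, $\|\nabla^2\psi\|\le K_0$ and $s\|\nabla^2\beta\|=O(1)$. Hence
\begin{equation}\label{g}
g_s=m(\beta(z)-\sigma)+O(s),\qquad g_z=\nabla\psi(Z)+ms\nabla\beta(Z)+O(s).
\end{equation}
In particular, $|g|\le2$ and $\|G(\pi,U)\|_F=O(p)$.

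We first show that no regularized or exact optimal plan certifies stationarity on $\N$.

\begin{lemma}\label{lem:nostat}
There is $c_2>0$, independent of $c_1$, with the following property. If $U\in\N$, $0\le\eta\le\bar\eta$ and $\pi$ is $\eta$-optimal at $U$, then
\[
\|G(\pi,U)\|_F\ge c_2\lambda\qquad\text{or}\qquad\min\{\eta,\gap(\pi,U)\}\ge c_2\lambda .
\]
\end{lemma}

\begin{proof}
Suppose that $\|G(\pi,U)\|_F<p\lambda/8$. Since $M\succeq I$, \eqref{G} gives $|g|\le\lambda/8+\eta+K'\epsilon\le\lambda/4+\eta$. The first identity in \eqref{g} then forces $|\beta-\sigma|\le0.1$, so $\sigma\in[0.2,0.8]$. Hence $\eta/10\le s\le2\eta$. This includes the case $\eta=0$, where it says that $s=0$.

The second identity in \eqref{g} and Lemma \ref{lem:path}(b) now give
\[
\lambda/2\le|\nabla\psi(Z)|\le|g|+O(s/\delta)\le\lambda/4+K'\eta .
\]
Thus $\eta\ge\lambda/(4K')$. The copies of $\pm y_*$ have weight at least $p/3$, so \eqref{gapformula} yields $\gap(\pi,U)\ge\frac{2p}3ms(1-\sigma)\ge p\eta/200$. Take $c_2=\min\{p/8,\,p/(800K')\}$.
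\end{proof}

The next lemma describes one step of an entropic ascent. A subscript $t$ denotes evaluation at $U^t$ and $\eta_t$.

\begin{lemma}[One step]\label{lem:step}
Consider an $(A,\epsilon)$-entropic ascent with $U^t\in\N$, $\eta_t\le\bar\eta$ and $s_t\ge\eta_t/10$. Put $\hat h_t=ph_t\le\eta_t/100$. Then $U^{t+1}\in\Omega_0$, and
\begin{gather}
\eta_t/10\le s_{t+1}\le\max\{s_t,3\eta_t\},\label{sstep}\\
Z_{t+1}=Z_t+\hat h_t\Big[\tilde M_t\big(\nabla\psi(Z_t)+m_ts_t\nabla\beta(Z_t)\big)+E_t\Big],\qquad |E_t|\le K_1s_t+\lambda/20,\label{Zstep}
\end{gather}
where $1\le K_1=O(1)$. Moreover, $|Z_{t+1}-Z_t|\le\delta$.
\end{lemma}

\begin{proof}
We have $\|U^{t+1}-U^t\|_F=O(\hat h_t)=O(\bar\eta)$ and $|\xi_t-e_1|\le r_0+4\bar\eta$. This gives $U^{t+1}\in\Omega_0$ and the last assertion. By \eqref{G}, the retraction bounds and Taylor's theorem,
\begin{equation}\label{xistep}
\xi_{t+1}-\xi_t=\hat h_t\big(M_tg_t+O(\eta_t+K'\epsilon)\big).
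\end{equation}
By \eqref{metric} and \eqref{g}, the first coordinate reads
\[
s_{t+1}-s_t=\hat h_t\big(2\beta(z_t)-2\tanh(2m_ts_t/\eta_t)+\kappa_t\big),\qquad|\kappa_t|\le0.1 .
\]
Recall that $1/3\le\beta\le2/3$. The increment is therefore nonnegative if $s_t\le\eta_t/5$ and nonpositive if $s_t\ge2\eta_t$. Its absolute value is always at most $\eta_t/50$. This proves \eqref{sstep}, and also $s_{t+1}\le2s_t$.

Next, write
\[
Z_{t+1}-Z_t=(z_{t+1}-z_t)-b_t(s_{t+1}-s_t)-(b_{t+1}-b_t)s_{t+1}.
\]
The last term is $O(\hat h_ts_t)$, because $b$ is a smooth function of $U$. For the first two terms, use \eqref{xistep} and the identity $(Mg)_z-b(Mg)_s=\tilde Mg_z$. Now \eqref{Zstep} follows from \eqref{g}, $\eta_t\le10s_t$ and $\epsilon=c_1\lambda$.
\end{proof}

We can now combine the gate with the long path.

\begin{lemma}[Confinement]\label{lem:conf}
Consider an $(A,\epsilon)$-entropic ascent with $U^0\in\UU$ and $\eta_0\le\bar\eta$. If
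\[
\sum_{t<T}\min\{\eta_t,\epsilon\}\le c_0c_1^3\epsilon^{-2},
\]
then $U^t\in\N$ for all $t\le T$.
\end{lemma}

\begin{proof}
We use induction on $t$. Since $\eta_t$ is nonincreasing, \eqref{sstep} preserves $\eta_t/10\le s_t\le3\bar\eta$. It remains to show that $Z_{t+1}\in\TT$ when $t<T$ and $U^0,\dots,U^t\in\N$. Put $\theta=1/(20K_1)$. Let $t_1$ be the first index with $s_{t_1}<\theta\lambda/30$, or $\infty$ if there is none.

\emph{Before $t_1$ the gate is closed.} We claim that $|Z_t|\le3\delta$ implies $|Z_{t+1}|\le3\delta$ for $t<t_1$. This is clear if $|Z_t|\le2\delta$. Otherwise, since $\lambda=O(s_t)$, the bracket in \eqref{Zstep} equals
\[
-\gamma\,\tilde M_tZ_t/|Z_t|+O(s_t),\qquad\text{where }\gamma=m_ts_t|\nabla\beta(Z_t)|\ge\frac{s_t}{25\delta}.
\]
For small $\delta$, this vector makes an angle less than $\pi/3$ with $-Z_t$. The step has length at most $\delta\le|Z_t|$, so $|Z_{t+1}|\le|Z_t|$.

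\emph{From $t_1$ on, the steps are short.} For $t\ge t_1$ we have $\eta_t\le10s_{t_1}\le\theta\lambda/3$. By \eqref{sstep}, also $s_t\le\theta\lambda$. If $|Z_t|\le4\delta$, then $|Z_{t+1}|\le5\delta\le c_0$, so $Z_{t+1}\in\TT$.

Otherwise, let $t'<t$ be the last index with $|Z_{t'}|\le4\delta$. Then $t'\ge t_1$ and $|Z_{t'+1}|\le c_0$. For $t'<i\le t$ we have $\nabla\beta(Z_i)=0$, and \eqref{Zstep} becomes
\[
Z_{i+1}=Z_i+2\hat h_i\big(\nabla\psi(Z_i)+E_i'\big),\qquad |E_i'|\le\frac12\Big(\frac{3\lambda}{100}+\frac\lambda{20}+\frac\lambda{20}\Big)\le\frac\lambda{10}.
\]
Since $\eta_i\le\lambda=\epsilon/c_1$, we have $2\hat h_i\le\eta_i\le c_1^{-1}\min\{\eta_i,\epsilon\}$. These step sizes are at most $c_0$, and their sum is at most $c_0\lambda^{-2}$. Lemma \ref{lem:path}(c) gives $Z_{t+1}\in\TT$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $d\ge7$, $1\le k<d$, a retraction and $A\ge1$. There are $c>0$ and a nonempty open set $\UU\subset\M$ such that, for every $0<\epsilon\le c$ and every even $n\ge\epsilon^{-2}$, some instance with $\|C\|_\infty=1$ has the following property.

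Consider any $(A,\epsilon)$-entropic ascent with $U^0\in\UU$ and $\eta_0\le c$. If $(\pi_{\eta_T}(U^T),U^T)$ is $(\epsilon,\epsilon)$-stationary, or if $\operatorname{dist}(0,\partial f(U^T))\le\epsilon$, then
\begin{equation}\label{mainbound}
\sum_{t<T}\min\{\eta_t,\epsilon\}>c\,\epsilon^{-2}.
\end{equation}
In particular, $T>c\,\epsilon^{-3}$.
\end{theorem}

\begin{proof}
Take $c_1<c_2$, so that $c_2\lambda>\epsilon$. By Lemma \ref{lem:nostat}, applied with $\eta=\eta_T$ or $\eta=0$, either hypothesis implies $U^T\notin\N$. Now apply Lemma \ref{lem:conf} and rescale as in Section \ref{sec:pre}.
\end{proof}

\begin{remark}
Take $\epsilon=\epsilon_1$ and $\eta_t=\epsilon_2/(4\log n+2)$. Then \eqref{mainbound} gives $T=\Omega(\log(n)\epsilon_1^{-2}\epsilon_2^{-1})$. The second term of \eqref{upper} is therefore attained even when every regularized transport problem is solved exactly.
\end{remark}

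The first term of \eqref{upper} has a different cause. The plan that RBCD rounds uses a dual variable that is one step out of date. As long as $U$ keeps moving, the probes make this plan inaccurate.

\begin{theorem}\label{thm:rbcd}
Fix $d\ge7$, $1\le k<d$ and a retraction. There are $c>0$ and a nonempty open set $\UU\subset\M$ such that, for every $0<\epsilon_2\le c$ and every even $n\ge\epsilon_2^{-2}$, some instance with $\|C\|_\infty=1$ has the following property.

Run RBCD with the parameters \eqref{param} from any $U^0\in\UU$. For every $t\le c\log(n)\epsilon_2^{-3}$, the second test in \eqref{stop} fails and $\gap(\hat\pi^t,U^t)>\epsilon_2$. Consequently, for all $\epsilon_1\ge\epsilon_2$, the worst-case number of iterations of RBCD is $\Theta(\log(n)\epsilon_2^{-3})$.
\end{theorem}

\begin{proof}
We work with $\|C\|_\infty=25$ and $\epsilon=\epsilon_2$. Choose $A$, depending only on $L_1$ and $L_2$, so that $\eta/A\le h\le A\eta$ in \eqref{param}. By Lemma \ref{lem:pole}, RBCD is an entropic ascent with $G^t=G(\pi^t,U^t)$. For small $c$ and all $t$ in the stated range, Lemma \ref{lem:conf} gives $U^t\in\N$. Since $\eta\le\epsilon<c_2\lambda$, Lemma \ref{lem:nostat} gives $\|G^t\|_F\ge c_2\lambda$.

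Fix such a $t$, and put
\[
\vartheta_j=\varphi^\eta_{y_j}(U^t)-\varphi^\eta_{y_j}(U^{t-1})\quad(t\ge1),\qquad\vartheta_j=\varphi^\eta_{y_j}(U^0)\quad(t=0).
\]
Let $\bar\vartheta$ be the average of the $\vartheta_j$. By Lemma \ref{lem:pole}, $\bar\pi^t_{ij}=\gamma_j\pi^t_{ij}$, where $\gamma_j$ is proportional to $\exp(-\vartheta_j/\eta)$. The $\gamma_j$ average to one, so Jensen's inequality gives
\begin{equation}\label{jensen}
\gamma_j\le\exp\big(-(\vartheta_j-\bar\vartheta)/\eta\big).
\end{equation}
We claim that there is a probe $y$ such that
\begin{equation}\label{claim}
\vartheta_j-\bar\vartheta\ge c_3\eta\lambda\qquad\text{whenever }y_j=\pm y,
\end{equation}
where $c_3\in(0,1)$ is independent of $c_1$.

For $t=0$, Lemma \ref{lem:real}(a) and $\varphi^\eta_y\le\varphi_y$ give $\bar\vartheta\le k/(32d)$ when $p$ is small. Some $w\in\VV$ has $w^\top Pw\ge k/d$. The corresponding probe has $\vartheta_j\ge k/(16d)-\eta$, which proves \eqref{claim} in this case.

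For $t\ge1$, write $U=U^{t-1}$ and $G=G^{t-1}$. Then
\[
X:=P_t-P_{t-1}=h(GU^\top+UG^\top)+O(h^2\|G\|_F^2).
\]
Since $U^\top G=0$, we have $\|X\|_F\ge h\|G\|_F$. Each $\varphi^\eta_y$ is concave in $P$, so by \eqref{fsigma} and Lemma \ref{lem:pole},
\[
\bar\vartheta\le\Tr(V_{\pi^{t-1}}X)=O(h\|G\|_F^2)=O(p)\,h\|G\|_F .
\]
The numbers $w^\top Xw$, $w\in\VV$, determine $X$ and sum to $d\Tr X=0$. One of them is therefore at least $c_d\|X\|_F$, where $c_d>0$ depends only on $d$. For the corresponding probe,
\[
\varphi^\eta_y=w^\top Pw/16-\eta\log\big(1+\exp(-4\ip qy/\eta)\big).
\]
By \eqref{probe}, the last term changes by $O(\exp(-0.3/\eta)\|X\|_F)$. For small $p$ and $\eta$ we obtain
\[
\vartheta_j-\bar\vartheta\ge\frac{c_d}{32}\,h\|G\|_F\ge\frac{c_dc_2}{32A}\,\eta\lambda .
\]
This proves \eqref{claim}.

By \eqref{jensen}, \eqref{claim} and Lemma \ref{lem:real}(c), a fraction at least $1/(6d^2)$ of the indices $j$ satisfy both $1-\gamma_j\ge c_3\lambda/2$ and $|\ip q{y_j}|>0.08$. The marginal error in \eqref{stop} is therefore
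\[
\frac1n\sum_j|1-\gamma_j|\ge\frac{c_3\lambda}{12d^2}.
\]
The rows of $\bar\pi^t$ are already correct. Rounding thus replaces $\gamma_j$ by $\min\{\gamma_j,1\}$ and then, by symmetry, divides each column deficit evenly between the two poles. Hence $\hat\pi^t$ has the parameters
\begin{equation}\label{rounded}
\hat\sigma_j=\min\{\gamma_j,1\}\tanh(2\ip q{y_j}/\eta).
\end{equation}
By \eqref{gapformula}, $\gap(\hat\pi^t,U^t)\ge0.16\,c_3\lambda/(12d^2)$. Both lower bounds exceed $\epsilon=c_1\lambda$ when $c_1$ is small. The matching upper bound is \eqref{upper}.
\end{proof}

\begin{remark}
Since $\UU$ does not depend on $\epsilon_2$ or $n$, the bound also holds for the expected number of iterations from a uniformly random $U^0$. Repeated points are not essential to Theorem \ref{thm:rbcd}. For a given $U^0$, the proof establishes finitely many strict inequalities, and these survive a small perturbation of the data.
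\end{remark}

\section{Adaptive Step Sizes and Other Parameter Choices}\label{sec:var}

RABCD \cite[Algorithm 4]{HML} differs from RBCD only in the update of $U$. It replaces the gradient $G$ by $\operatorname{Diag}(\hat p)^{-1/4}G\operatorname{Diag}(\hat q)^{-1/4}$, and multiplies the step size in \eqref{param} by $\alpha\|C\|_\infty/2$, where $\alpha\in(0,1)$. The entries of $\hat p$ and $\hat q$ start at $\alpha\|C\|_\infty^2$. They change only when they are exceeded by exponential moving averages, started at zero, of the diagonals of $GG^\top/k$ and $G^\top G/d$.

\begin{theorem}\label{thm:rabcd}
For every fixed $\alpha\in(0,1)$, Theorem \ref{thm:rbcd} holds for RABCD, with constants that also depend on $\alpha$.
\end{theorem}

\begin{proof}
While $\hat p$ and $\hat q$ keep their initial values, RABCD is RBCD with the step size $\sqrt\alpha\,h/2$. Choose $A$ accordingly. On $\N$ we have $\|G^t\|_F=O(p)$, so for small $p$ the moving averages stay below $\alpha\|C\|_\infty^2$. By induction, the weights never change in the range of $t$ considered, and the proof of Theorem \ref{thm:rbcd} applies.
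\end{proof}

In practice, $\eta$ and $h$ are tuned rather than set by \eqref{param}. The next theorem covers every constant choice, including step sizes far larger than Definition \ref{def:ascent} allows.

\begin{theorem}\label{thm:tuning}
Fix $d\ge7$ and $1\le k<d$, and use the polar or QR retraction. There is $c'>0$ such that the following holds for all $0<\epsilon\le c'$, all even $n\ge\epsilon^{-2}$ and all $\eta,h>0$. For some instance with $\|C\|_\infty=1$ and some $U^0$, RBCD with parameters $\eta,h$ and $\epsilon_1=\epsilon_2=\epsilon$ does not return an $(\epsilon,\epsilon)$-stationary point within $c'\epsilon^{-3}$ iterations.
\end{theorem}

\begin{proof}
Let $c\le1/4$ be the constant of Theorem \ref{thm:main} for $A=4$. Below, $\pm x$ denotes $n/2$ copies of each of $x$ and $-x$. Put $U(\theta)=[\cos\theta\,e_1+\sin\theta\,e_2,\ e_3,\dots,e_{k+1}]$.

\emph{Case 1: $\eta\le c$ and $h\le4\eta$.} Use the instance of Theorem \ref{thm:main}, and suppose that RBCD returns a stationary pair at iteration $T$. By \eqref{stop}, $\|G(\pi^T,U^T)\|_F\le\epsilon$. By \eqref{gapformula} and \eqref{rounded}, $\gap(\pi^T,U^T)\le\gap(\hat\pi^T,U^T)\le\epsilon$. Hence $T>c\epsilon^{-3}$.

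\emph{Case 2: $\eta>c$.} Let both clouds be $\pm e_1/2$, and let $U^0=U(0)$. The gradient and the marginal error vanish, so RBCD stops at once. Its output has gap $1/(1+\exp(1/\eta))\ge1/(1+\exp(1/c))$, which exceeds $\epsilon$ if $c'$ is small.

\emph{Case 3: $h\ge2$.} Let $x_i=0$ and $y_j=\pm e_1$. Both retractions map $U(\theta)$ to $U(\theta-\arctan(h\sin2\theta))$. If $\cos2\theta=1/h$ with $0<\theta<\pi/4$, the iterates alternate between $U(\theta)$ and $U(-\theta)$. The gradient norm is $\sin2\theta\ge\sqrt3/2$ throughout, so RBCD never stops.

\emph{Case 4: $\eta\le c$ and $4\eta<h<2$.} Let $x_i=\pm e_1/\sqrt2$ and $y_j=\pm e_2/\sqrt2$. The projected costs are $(1\pm\sin2\theta)/2$, and the iteration is
\[
\theta\mapsto\theta-\arctan\Big(h\cos2\theta\,\tanh\frac{\sin2\theta}{2\eta}\Big).
\]
It alternates between $\theta$ and $-\theta$ if $x=\sin2\theta$ solves $x/(1-x^2)=h\tanh(x/(2\eta))$ with $0<\theta<\pi/4$. The left side is smaller than the right side at $x=2\eta$, and larger at $x=0.8$. So there is a root in between. At this root the gradient norm is at least $0.6\tanh1>0.4$, and RBCD never stops.
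\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the iteration bounds of \cite{HML} for RBCD and RABCD are exact up to constants, already for one-dimensional projections of point clouds in $\R^7$. The exponent $3$ is unchanged by exact inner solves, by any constant tuning, and by any nonincreasing schedule that starts below a small constant and uses step sizes $O(\eta_t)$.

These lower bounds concern a class of methods, not all algorithms for \eqref{PRW}. They do not cover momentum, multiplier updates, schedules that increase $\eta$, or variable long steps such as those of \cite{JL}. Nor do they exclude pairing an iterate $U^t$ with a different plan, chosen to make the gradient small. An improvement on $\epsilon^{-3}$ has to use some ingredient outside the class studied here. We have not tried to optimize the constants, which depend on $d$, and we do not know the exact exponent of RBCD for $d\le6$.

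\end{document}
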